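\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A Short Proof of Convergence and Rate for the Iterative
Regularized Incremental Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of minimizing a strongly convex function over the
minimizers of a finite sum of nonsmooth convex functions. Amini and Yousefian
proved that the averaged iterates of their iterative regularized incremental
subgradient method converge to the solution, and that the lower level gap is
$\mathcal{O}(1/N^{0.5-\epsilon})$. Existing analyses need separate estimates
for these two conclusions. We obtain both from one weighted summation, applied
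to a nonnegative convex function that contains both errors. Dini's theorem
shows that the standard inequality for incremental methods already controls
this function. The proof uses neither the minimizers of the regularized
problems nor a bound on the upper level value of the average. It also removes
two stepsize restrictions and sharpens the rate to $o(1/N^{0.5-\epsilon})$.
\end{abstract}

\section{Introduction}

The subject of this paper is the bilevel problem
\begin{align}\label{prob}\tag{$P_f^h$}
\mbox{minimize}&\qquad h(x)\\
\mbox{subject to}&\qquad x\in X^*\triangleq\arg\min_{y\in X}f(y),\notag
\end{align}
whose lower level objective is a finite sum $f\triangleq\sum_{i=1}^m f_i$. We
work under the hypotheses of Amini and Yousefian \cite{AY}, which require no
differentiability.

\begin{assumption}[{\bf Problem data}]\label{ass}\
\begin{itemize}
\item[(a)] $X\subset\mathbb{R}^n$ is a nonempty compact convex subset of the
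interior of $\mathrm{dom}(f)\cap\mathrm{dom}(h)$.
\item[(b)] Each of $f_1,\ldots,f_m$ is a proper closed convex function.
\item[(c)] $h$ is $\mu_h$-strongly convex for some $\mu_h>0$.
\end{itemize}
\end{assumption}

Let $f^*$ be the minimum of $f$ on $X$, and let $x_h^*$ be the solution of
\eqref{prob}. The IR-IG method of \cite{AY}, recalled in
Section~\ref{sec:alg}, uses stepsizes $\gamma_k$ and regularization parameters
$\lambda_k$ of the form
\begin{align}\label{steps}
\gamma_k=\frac{\gamma_0}{(k+1)^a},\quad
\lambda_k=\frac{\lambda_0}{(k+1)^b},\quad \gamma_0,\lambda_0>0.
\end{align}
It returns an average $\bar x_N$ of its iterates with weights $\gamma_k^r$,
where $r<1$. The main theorem of that paper \cite[Theorem~2]{AY} takes
$0<\epsilon<0.5$, $a=0.5+0.5\epsilon$, $b=0.5-\epsilon$ and
$\gamma_0\lambda_0\mu_h\le 2m$, and concludes that
\begin{align}\label{target}
\bar x_N\to x_h^*,\qquad
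f(\bar x_N)-f^*=\mathcal{O}\left(1/N^{0.5-\epsilon}\right).
\end{align}
Our purpose is to give a simpler proof of this theorem.

\subsection{Example problems}
Two applications are highlighted in \cite{AY}.

\noindent{\bf (i) Many convex constraints:} If the convex inequalities
$q_i(x)\le0$ have a common solution in $X$, then the choice
$f_i=\max\{0,q_i\}$ makes $X^*$ the set of all such solutions.

\noindent{\bf (ii) Selection among fitted models:} If $f_i$ is the loss on the
$i$th block of a data set, then a penalty $h$, such as the elastic net, singles
out one of the models of least total loss.

\begin{table*}[t]
\centering
\caption{Proof techniques for IR-IG and closely related schemes.}
\label{tab}
\begin{tabular}{c|c|c|c|c}
Paper & Reference point & Source of convergence to the solution &
Weighted summations & Lower level rate\\ \hline\hline
\cite{AY} & $x_{\lambda_k}^*$ & tracking recursion and two sequence lemmas &
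one & $\mathcal{O}(\lambda_N)$\\ \hline
\cite{HS} & solution sets & two successive case analyses & none & none\\ \hline
\cite{KY1} (adapted) & $x_h^*$ & bounds on both $f$ and $h$, then cluster points
& two & $\mathcal{O}(\lambda_N)$\\ \hline
{\bf This work} & $x_h^*$ & contained in the rate estimate & one &
$o(\lambda_N)$\\ \hline\hline
\end{tabular}
\end{table*}

\subsection{Existing methods}
Write $f_\lambda\triangleq f+\lambda h$, and let $x_\lambda^*$ minimize
$f_\lambda$ over $X$. The relevant arguments fall into four groups.

\noindent{\bf (i) Tracking the regularized minimizers:} The proof in \cite{AY}
bounds $\|x_{\lambda_k}^*-x_{\lambda_{k-1}}^*\|$, shows that
$x_{\lambda_k}^*\to x_h^*$, and derives a recursion for
$\|x_{k+1}-x_{\lambda_k}^*\|^2$. Two lemmas on sequences then give the
convergence of the averages. The rate comes from a separate computation. In
all, seven lemmas are used.

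\noindent{\bf (ii) Direct asymptotic arguments:} Cabot \cite{Cabot} and Solodov
\cite{Solodov} compare the iterates directly with the bilevel solutions. Helou
and Sim\~oes \cite{HS} do so for a class of schemes that allows incremental
steps. They use one case analysis for each level and give no rate.

\noindent{\bf (iii) Bounding both objectives:} The closest work is that of
Kaushik and Yousefian \cite{KY1}; see also \cite{KSY,KY2} and, for composite
problems, \cite{ST}. They sum the inequality for one cycle twice, with
multipliers $\gamma_k^{r-1}$ for the lower level and $\gamma_k^{r-1}/\lambda_k$
for the upper level, and then estimate the six resulting terms. Their theorem
concerns a lower level function that measures constraint violation, with
$a=0.5$ and $0\le r<1$, but the argument adapts to IR-IG. Followed by a cluster
point argument, it is the shortest earlier route to \eqref{target} that we
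know.

\noindent{\bf (iv) Estimates of the regularization error:} For exact
minimizers, the relations $x_\lambda^*\to x_h^*$ and
$f(x_\lambda^*)-f^*=o(\lambda)$ are classical \cite{Attouch}. Sharp bounds
under H\"olderian growth are given in \cite{SSJ}. The idea of spending part of
the lower level gap to absorb a negative upper level gap appears in \cite{AC}.
Little-$o$ rates for diagonal methods are derived in \cite{BCCH} under
geometric conditions on $f$. An inequality related to our Lemma~\ref{lem:dini},
with an error proportional to the distance from $X^*$, is
\cite[Lemma~9]{SBY}.

\subsection{Main contributions}
We measure the error by the function
\begin{align}\label{merit}
E_k(x)\triangleq f(x)-f^*+\mu_h\lambda_k\|x-x_h^*\|^2
\end{align}
and prove the single estimate
\begin{align*}
E_N(\bar x_N)=o(\lambda_N).
\end{align*}
Both $f-f^*$ and the quadratic term are nonnegative on $X$, so each is
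$o(\lambda_N)$ at $\bar x_N$. This gives both parts of \eqref{target}.

The inequality for one cycle (Lemma~\ref{lem:cycle}) is due to Nedi\'c and
Bertsekas \cite{NB}, and the summation with weights $\gamma_k^r$ is that of
\cite{AY,YNS}. The earlier proofs need these two steps for the rate alone. What
we add is the use of \eqref{merit}, together with a short compactness lemma
applied \emph{before} the summation. This removes the whole tracking argument
of (i). Compared with (iii), the lemma takes the place of the cluster point
argument, and the second summation and its estimates disappear (see
Table~\ref{tab}).

The borrowed steps are proved in full below. Apart from elementary convexity
and calculus, we quote only Dini's theorem and the boundedness of subgradients
on compact sets. The result is slightly stronger than that of \cite{AY}:
$\mathcal{O}$ becomes $o$, and neither $a>0.5$ nor
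$\gamma_0\lambda_0\mu_h\le2m$ is needed.

{\bf Notation} The norm $\|\cdot\|$ is Euclidean, $\partial$ is the convex
subdifferential, $\mathcal{P}_X$ is the projection onto $X$, and $D$ is the
diameter of $X$. We abbreviate $h^*\triangleq h(x_h^*)$ and
$d_k\triangleq\|x_k-x_h^*\|^2$.

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:conv} contains the
two lemmas, Section~\ref{sec:rate} proves the theorem, and
Section~\ref{sec:end} closes the paper.

\section{Algorithm outline}\label{sec:alg}
Iteration $k$ of IR-IG is one cycle of projected subgradient steps through the
$m$ summands $f_i+\lambda_kh/m$ of $f_{\lambda_k}$.

\begin{algorithm}
\caption{IR-IG \cite{AY}}\label{alg}
\begin{algorithmic}
\STATE{\textbf{input:} $x_0\in X$, $r<1$, positive sequences $\{\gamma_k\}$,
$\{\lambda_k\}$.}
\STATE{$\bar x_0:=x_0$, \ $S_0:=\gamma_0^r$.}
\FOR{$k=0,1,\ldots$}
\STATE{$x_{k,0}:=x_k$.}
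\FOR{$i=0,\ldots,m-1$}
\STATE{Choose $g_{k,i}\in\partial f_{i+1}(x_{k,i})
+\frac{\lambda_k}{m}\partial h(x_{k,i})$.}
\STATE{$x_{k,i+1}:=\mathcal{P}_X(x_{k,i}-\gamma_kg_{k,i})$.}
\ENDFOR
\STATE{$x_{k+1}:=x_{k,m}$, \ $S_{k+1}:=S_k+\gamma_{k+1}^r$.}
\STATE{$\bar x_{k+1}:=(S_k\bar x_k+\gamma_{k+1}^rx_{k+1})/S_{k+1}$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Unrolling the last two lines gives
\begin{align}\label{avg}
\bar x_N=\frac{1}{S_N}\sum_{k=0}^N\gamma_k^rx_k\in X,\qquad
S_N=\sum_{k=0}^N\gamma_k^r.
\end{align}
The analysis in \cite{AY} ends these sums at $N-1$. This shift of index has no
effect on \eqref{target}.

\section{Convergence analysis}\label{sec:conv}
In this section we bound $E_k(x_k)$ by the progress made in cycle $k$. We first
record two consequences of Assumption~\ref{ass}.

\begin{remark}\label{rem:basic}
(a) On a compact subset of the interior of its domain, a proper convex function
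has nonempty and uniformly bounded subdifferentials
\cite[Theorems~3.14 and 3.16]{Beck}. Let $C_f$ be such a bound on $X$ for all
the $f_i$, and let $C_h$ be one for $h$. By the subgradient inequality, these
are also Lipschitz constants on $X$. In particular, $X^*$ is nonempty, compact
and convex, and $x_h^*$ exists.

\noindent(b) For $x\in X^*$ and $0<t<1$, the point $tx+(1-t)x_h^*$ lies in
$X^*$. Strong convexity therefore gives
$h^*\le th(x)+(1-t)h^*-\frac{\mu_h}{2}t(1-t)\|x-x_h^*\|^2$. Subtracting $h^*$,
dividing by $t$ and letting $t\to0$, we get
\begin{align}\label{growth}
\mu_h\|x-x_h^*\|^2\le2(h(x)-h^*)\quad\hbox{for all }x\in X^*.
\end{align}
\end{remark}

The first lemma is \cite[Lemma~2.1]{NB} for the function $f_{\lambda_k}$.

\begin{lemma}[{\bf One cycle}]\label{lem:cycle}
Under Assumption~\ref{ass}, suppose $\{\lambda_k\}$ is non-increasing, and set
$L\triangleq C_f+\lambda_0C_h/m$. Then, for every $k\ge0$,
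\begin{align*}
2\left(f_{\lambda_k}(x_k)-f_{\lambda_k}(x_h^*)\right)
\le\frac{d_k-d_{k+1}}{\gamma_k}+m^2L^2\gamma_k.
\end{align*}
\end{lemma}
\begin{proof}
The function $\phi_i\triangleq f_{i+1}+\lambda_kh/m$ is $L$-Lipschitz on $X$,
and $g_{k,i}\in\partial\phi_i(x_{k,i})$ has norm at most $L$. Since
$\mathcal{P}_X$ is nonexpansive, each inner step has length at most
$\gamma_kL$. Thus $\|x_{k,i}-x_k\|\le i\gamma_kL$, and
\begin{align*}
&\|x_{k,i+1}-x_h^*\|^2-\|x_{k,i}-x_h^*\|^2\\
&\quad\le-2\gamma_kg_{k,i}^T(x_{k,i}-x_h^*)+\gamma_k^2L^2\\
&\quad\le-2\gamma_k\left(\phi_i(x_{k,i})-\phi_i(x_h^*)\right)+\gamma_k^2L^2\\
&\quad\le-2\gamma_k\left(\phi_i(x_k)-\phi_i(x_h^*)\right)
+(2i+1)\gamma_k^2L^2.
\end{align*}
Add these inequalities for $i=0,\ldots,m-1$, and use
$\sum_i\phi_i=f_{\lambda_k}$ and $\sum_i(2i+1)=m^2$.
\end{proof}

The left-hand side in Lemma~\ref{lem:cycle} can be negative, because $h$ may
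fall below $h^*$ outside $X^*$. The key observation is that it nevertheless
dominates $E_k$, up to a uniform error $o(\lambda_k)$.

\begin{lemma}[{\bf A uniform comparison}]\label{lem:dini}
Under Assumption~\ref{ass}, suppose $\{\lambda_k\}$ is positive and
non-increasing with limit zero. Then there are numbers $\delta_k\ge0$ with
$\delta_k\to0$ such that, for all $x\in X$ and $k\ge0$,
\begin{align*}
E_k(x)\le2\left(f_{\lambda_k}(x)-f_{\lambda_k}(x_h^*)\right)
+\delta_k\lambda_k.
\end{align*}
\end{lemma}
\begin{proof}
After division by $\lambda_k$, the claim reads $u_k(x)\le\delta_k$, where
\begin{align*}
u_k(x)\triangleq\mu_h\|x-x_h^*\|^2-2(h(x)-h^*)-\frac{f(x)-f^*}{\lambda_k}.
\end{align*}
If $x\in X^*$, then $u_k(x)\le0$ by \eqref{growth}. If $x\in X\setminus X^*$,
then $u_k(x)$ decreases to $-\infty$. So the continuous functions
$\max\{u_k,0\}$ decrease pointwise to zero on $X$. Dini's theorem states that
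continuous functions which decrease pointwise to zero on a compact set do so
uniformly. Hence $\delta_k\triangleq\max_{x\in X}\max\{u_k(x),0\}$ tends to
zero.
\end{proof}

With $\eta_k\triangleq\delta_k+m^2L^2\gamma_k/\lambda_k$, the two lemmas give
\begin{align}\label{key}
E_k(x_k)\le\frac{d_k-d_{k+1}}{\gamma_k}+\eta_k\lambda_k,
\end{align}
and $\eta_k\to0$ whenever $\gamma_k/\lambda_k\to0$.

Inequality \eqref{key} is all that the main theorem needs. The following
by-product is not used in its proof. It recovers \cite[Proposition~1(b)]{AY}
under fewer conditions, similar to those in \cite{HS}.

\begin{proposition}[{\bf The unaveraged iterates}]\label{prop}
In the setting of Lemma~\ref{lem:dini}, suppose $\gamma_k/\lambda_k\to0$ and
$\sum_k\gamma_k\lambda_k=\infty$. Then $x_k\to x_h^*$.
\end{proposition}
\begin{proof}
Fix $\tau>0$ and put $\alpha_k\triangleq\mu_h\gamma_k\lambda_k$, which tends to
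zero. Choose $K$ so that $\alpha_k\le1$ and $\eta_k\le\mu_h\tau$ for $k\ge K$.
Since $E_k(x_k)\ge\mu_h\lambda_kd_k$, inequality \eqref{key} yields
$d_{k+1}-\tau\le(1-\alpha_k)(d_k-\tau)$ for $k\ge K$. As
$\prod_{k\ge K}(1-\alpha_k)=0$, we get $\limsup_kd_k\le\tau$.
\end{proof}

\section{Rate analysis}\label{sec:rate}
We now sum \eqref{key} once and obtain both conclusions.

\begin{theorem}[{\bf Convergence and rate of IR-IG}]\label{thm}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg} with any $r<1$ and with the
sequences \eqref{steps}, where $0<b<a$ and $a+b<1$. Then
$E_N(\bar x_N)=o(\lambda_N)$. Equivalently,

\noindent(a) $\bar x_N\to x_h^*$, and

\noindent(b) $f(\bar x_N)-f^*=o(1/N^b)$.

\noindent In particular, \eqref{target} holds for $a=0.5+0.5\epsilon$ and
$b=0.5-\epsilon$, for every $0<\epsilon<0.5$ and all $\gamma_0,\lambda_0>0$.
\end{theorem}
\begin{proof}
Put $c_k\triangleq\gamma_k^{r-1}$ and $c_{-1}\triangleq0$. This sequence is
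non-decreasing and $0\le d_k\le D^2$, so
\begin{align*}
\sum_{k=0}^Nc_k(d_k-d_{k+1})\le\sum_{k=0}^N(c_k-c_{k-1})d_k\le D^2c_N.
\end{align*}
The function $E_N$ is convex, and $E_N\le E_k$ for $k\le N$. Hence \eqref{avg}
and \eqref{key} give
\begin{align}\label{sum}
S_NE_N(\bar x_N)&\le\sum_{k=0}^N\gamma_k^rE_k(x_k)\notag\\
&\le D^2\gamma_N^{r-1}+\sum_{k=0}^N\eta_k\gamma_k^r\lambda_k.
\end{align}
Let $p\triangleq1-b-ar$. Since $a+b<1$, we have $p>a(1-r)>0$. The first term on
the right has order $N^{a(1-r)}$, so it is $o(N^p)$. Since $0<b<a$, we have
$\eta_k\to0$. The summands $\eta_k\gamma_k^r\lambda_k$ are therefore
$o(k^{p-1})$, and their sum is $o(N^p)$ as well. Finally, $ar<1$ gives
$S_N\sim\gamma_0^rN^{1-ar}/(1-ar)$. Dividing \eqref{sum} by $S_N$, we obtain
$E_N(\bar x_N)=o(N^{-b})$, that is,
\begin{align*}
\frac{f(\bar x_N)-f^*}{\lambda_N}+\mu_h\|\bar x_N-x_h^*\|^2\to0.
\end{align*}
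Both terms are nonnegative, which proves (a) and (b). The particular exponents
satisfy $0<b<a$ and $a+b=1-0.5\epsilon<1$.
\end{proof}

\begin{remark}
(a) Dini's theorem gives no speed for $\delta_k\to0$, but the
$\mathcal{O}$ bound in \eqref{target} remains explicit. For
$g\in\partial h(x_h^*)$ and $x\in X$, strong convexity gives
$u_k(x)\le-2g^T(x-x_h^*)\le2C_hD$. So \eqref{sum} holds for every $N$ with
$\eta_k$ replaced by $2C_hD+m^2L^2\gamma_0/\lambda_0$. The constant in
\eqref{target} thus depends only on $m$, $C_f$, $C_h$, $D$ and the parameters
of the method.

\noindent(b) Theorem~\ref{thm}(a) also contains \cite[Theorem~1]{AY}, which
asserts $\bar x_N\to x_h^*$ when $0<b<a$, $a>0.5$, $a+b<1$ and $ar\le1$. The
last condition is automatic for $r<1$. If one allows $1\le r\le1/a$, the
assertion follows from Proposition~\ref{prop}: here $S_N\to\infty$, so the
averages \eqref{avg} have the same limit as $\{x_k\}$.
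\end{remark}

\section{Concluding remarks}\label{sec:end}
The convergence of IR-IG and its lower level rate are two parts of the one
estimate $E_N(\bar x_N)=o(\lambda_N)$. The proof also shows the role of each
condition on the exponents. The condition $b>0$ makes the regularization error
$\delta_k$ vanish, $a>b$ makes the error of a cycle small relative to
$\lambda_k$, and $a+b<1$ makes the telescoped term negligible. The algorithm
enters only through Lemma~\ref{lem:cycle}, so Theorem~\ref{thm} holds for the
averages \eqref{avg} of any sequence in $X$ that satisfies an inequality of
that form.

\end{document}
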